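# Bound to Be Hard

Claude

*Autonomous unpublished manuscript*

## Lower Bounds for CutSat on Satisfiable Problems

**Abstract** The CutSat procedure for linear integer arithmetic can only decide a variable to be equal to one of its current bounds. We show that this has a cost that no strategy avoids, already on satisfiable problems with bounded variables. There are such problems, with $n$ variables, constant coefficients and polynomial domains, on which finding a solution requires an inequality with a coefficient of magnitude $2^{\Omega(n)}$. This holds even if arbitrary valid inequalities over the input variables are supplied for free, and in that model the exponent is optimal up to a logarithmic factor. There are also satisfiable problems with three values per variable on which CutSat needs $2^{n^{\Omega(1)}}$ steps, whereas with two values a run of linear length always exists.

## 1 Introduction

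A conflict-driven SAT solver keeps a trail of decisions and propagations, and justifies each propagation with a clause. Jovanović and de Moura [10] carried this design over to linear integer arithmetic. In their procedure, CutSat, the trail consists of bounds and the justifications are linear inequalities. Rounding would normally break conflict resolution, and they repair it by deriving for each propagated bound a *tight* inequality, in which the propagated variable has a unit coefficient. The derivation relies on a restriction of the search: *a decision must set a variable to one of its current bounds*.

The restriction is a known drawback. Nieuwenhuis [14] designed the IntSat method to do without it, and Mexi et al. [13] explain why conflict analysis by cuts can fail on bound changes in the interior of a domain. It is less clear whether the restriction costs anything that a good strategy, or a better way of deriving inequalities, could not recover.

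One possible cost is in the size of the numbers. Consider the equations

$$y_1=-t_1\ ,\qquad y_2=2t_1-t_2\ ,\qquad y_3=2t_2-t_3\ ,$$

with $t_1,t_2,t_3\in\{0,1\}$. If we decide $y_1$ at its upper bound $0$, and then $y_2$ at its new upper bound $0$, we obtain $y_3\le0$. A tight justification of this bound is $4y_1+2y_2+y_3\le0$. As long as we use only the variables $y_i$, the solutions $y=(-1,2,0)$ and $y=(0,-1,2)$ force the coefficients to double. A solver has two easy ways out, however. It can decide in another order, or it can use the variables $t_j$.

In this paper we close both. We construct satisfiable problems with $n$ variables, $O(n)$ inequalities, coefficients of magnitude at most $8$ and domains of size $O(n^2\log n)$, such that *every* trail that ends in a solution needs a coefficient of magnitude $2^{\Omega(n)}$. The proof assumes only that decisions are made at bounds, and that bounds are propagated from valid inequalities over the input variables. It therefore covers any variable order, restarts, any learning scheme, any replacement of the tightening procedure, and lemmas supplied by Simplex. The inequalities need not be tight, so computing tight inequalities on demand does not help either. With arbitrary valid inequalities, coefficients of magnitude $2^{O(n\log n)}$ are always enough on polynomial domains. We match this up to a constant factor in the exponent with problems that have exponentially many inequalities.

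A second cost is in time. On unsatisfiable problems CutSat inherits the exponential lower bound of Pudlák [16] for cutting planes. Satisfiable problems are a different matter, since with two values per variable a lucky solver simply decides its way to a solution. We show that with three values there are problems, solved by the origin, on which every successful run has length $2^{n^{\Omega(1)}}$.

We know of no earlier lower bound of either kind that holds for all strategies on satisfiable problems. Bromberger, Sturm and Weidenbach [4] exhibit diverging runs of CutSat on unbounded problems, and repair the procedure. Their variant keeps the decision rule, and our results apply to it. Threshold functions and facets of 0/1 polytopes can require exponentially large coefficients [9, 2], and the doubling argument above is familiar from that setting, but a solver is not obliged to derive any particular facet. In the other direction, Cook, Coullard and Turán [6] and Dadush and Tiwari [7] show how to rewrite refutations so as to control their bit size.

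## 2 Preliminaries

A *problem* is a finite set of linear inequalities with integer coefficients over integer variables. It is *finite* if it contains a lower and an upper bound for each variable. The strongest such bounds delimit the *domain* of the variable. An inequality is *valid* if all solutions of the problem satisfy it. We do not count the constant term among the coefficients, and for an inequality $J\equiv p\le0$ we write $J(\xi)$ for the value of $p$ under an assignment $\xi$.

We write both upper and lower bounds as $\theta x\le b$, with $\theta\in\{-1,1\}$ and $b\in\mathbb Z$. For a sequence of bounds $M$, we denote by $\mathsf{lower}(p,M)$ the least value, possibly $-\infty$, that the linear polynomial $p$ takes within these bounds.

**Definition 1 (Reason)** A *reason* for the bound $\theta x\le b$ after $M$ is a valid inequality $\alpha\theta x+p\le0$ over the variables of the problem, where $\alpha>0$, the variable $x$ does not occur in $p$, and

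$$\alpha(b+1)+\mathsf{lower}(p,M)\ge1\ . \tag{1}$$

The reason is *tight* if $\alpha=1$.

Condition (1) says that bound propagation, with rounding, yields $\theta x\le b$ or better.

**Definition 2 (Trail)** A *trail* is a consistent sequence of bounds, each stronger than the earlier ones on the same side of the same variable. Each bound is either

- *implied*, and has a reason after the prefix that precedes it; or
- a *decision* $\theta x\ge b$, where the preceding prefix contains $\theta x\le b$.

A trail is *complete* if it fixes all variables, and their values form a solution.

By CutSat we mean the transition system of [10, Section 4.2]. The remaining rules of [10] serve unbounded variables and divisibility constraints, and our problems have neither. When CutSat reaches the state $\mathsf{sat}$, its sequence of bounds is a complete trail. Each implied bound in it was computed by Propagate or Backjump from an inequality that the solver held explicitly, and that inequality is a reason for the bound. So is its tight version.

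Let $S(M)$ be the set of solutions that satisfy all bounds in $M$. Both of our results start from the fact that a successful decision solves an optimization problem.

**Lemma 1** *Appending an implied bound to a trail $M$ does not change $S(M)$. If a prefix $M$ of a complete trail is followed by the decision $\theta x\ge b$, then $b$ is the maximum of $\theta x$ over $S(M)$, and the decision restricts $S(M)$ to the points that attain it.*

*Proof* The first claim follows from (1) and the validity of reasons. For the second, $M$ contains $\theta x\le b$, and the solution fixed by the complete trail belongs to $S(M)$ and satisfies $\theta x=b$. ∎

## 3 The Size of Coefficients

We build the hard problems in two steps. First we make the chain from the introduction follow whatever order of decisions the solver picks. This takes auxiliary variables, which we then hide from the solver.

### 3.1 Following the decisions

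Let $k=2^\kappa\ge4$, and let $v_j=(k+1)(k+1-j)$ for $1\le j\le k$. Put $w^0=v$. For $1\le j<k$, let $w^j$ be obtained from $v$ by subtracting $1$ from entry $j$ and adding $k$ to entry $j+1$. All these vectors are positive and non-increasing, with entries at most $v_1$.

Fix a network of $O(k\log k)$ comparators that sorts $k$ inputs into non-increasing order [1]. We relax it to linear constraints as Goemans [8] does, and treat signs as Kaibel and Pashkovich [11] do. The system $G_k$ has *main* variables $y_1,\dots,y_k$. Its *auxiliary* variables are one for each wire segment, and $t_{j,e}$ for $1\le j\le k$ and $0\le e\le\kappa$. The constraints are

1. $a_i\ge y_i$ and $a_i\ge-y_i$, where $a_i$ is the $i$-th input;
2. $c+c'=a+a'$, $c\ge a$ and $c\ge a'$, for each comparator with inputs $a,a'$, larger output $c$ and smaller output $c'$;
3. $t_{j,0}\ge0$, and $t_{j,e+1}=2t_{j,e}$ for $e<\kappa$;
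4. $r_j=v_j-t_{j,0}+t_{j-1,\kappa}$, where $r_j$ is the $j$-th output and $t_{0,\kappa}=0$.

Writing $t_j$ for $t_{j,0}$, with $t_0=0$, the last two groups amount to

$$t_j\ge0\ ,\qquad r_j=v_j-t_j+k\,t_{j-1}\ . \tag{2}$$

**Lemma 2** *Let $i_1,\dots,i_h$ be distinct indices.*

- *(a) If a solution of $G_k$ has $|y_{i_j}|=v_j$ for all $j<h$, then $|y_{i_h}|\le v_h$.*
- *(b) Let $w$ be one of $w^0,\dots,w^{k-1}$. Any assignment with $|y_{i_j}|=w_j$ for $j\le h$, and $y_i=0$ for all other $i$, extends to an integer solution of $G_k$ with all auxiliary variables in $[0,v_1]$.*

*Proof* (a) Mark the inputs $i_1,\dots,i_j$, and let the network sort the marks, with marked above unmarked. By the comparator constraints, the sum of the values on the marked wires never decreases. The marks end on the first $j$ outputs, so

$$|y_{i_1}|+\dots+|y_{i_j}|\le r_1+\dots+r_j\ . \tag{3}$$

If $t_1=\dots=t_{j-1}=0$, the right side equals $v_1+\dots+v_j-t_j$. By induction, $t_j=0$ for all $j<h$, and (3) for $j=h$ gives the claim.

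(b) Put $w_j$ on input $i_j$ for $j\le h$, put the remaining entries of $w$ on the remaining inputs, and evaluate the network. The output is $w$. If $w=w^j$ with $j\ge1$, set $t_j=1$. Set all other $t_i$ to $0$, and fill in the $t_{i,e}$ by doubling. ∎

### 3.2 Hiding the auxiliary variables

We will replace the auxiliary variables by linear forms in a larger number of *shares*, in such a way that fixing a small fraction of the shares says nothing about the forms. This is the coset coding of Ozarow and Wyner [15]. We need it over the integers and inside a box, with the fixed shares possibly at the ends of their range.

**Lemma 3** *There is a constant $0<\varepsilon<1/2$ such that, for all sufficiently large $d$ and all $m\le d/10$, there is a matrix $H\in\{-1,0,1\}^{m\times d}$ with the following property. Let $R\ge2B+330d^2$, and let $E$ be a set of at most $\varepsilon d$ coordinates. For all integer vectors $\omega\in[-B,B]^m$ and $\sigma\in[-R,R]^E$, there is an integer vector $s\in[-R,R]^d$ with $Hs=\omega$ and $s_E=\sigma$.*

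*Proof* We start with an expander. Let $A$ be a 0/1 matrix with $d$ columns, $\lceil d/100\rceil$ rows and $20$ ones in each column, such that any set $X$ of at most $2\varepsilon d$ columns has ones in at least $18|X|$ rows. The usual random choice works. A set of $x$ columns fails only if $2x$ of its $20x$ ones land in rows that it has already hit. The probability that some set of size $x$ fails is thus at most $\binom dx2^{20x}(2000x/d)^{2x}$, which is below $4^{-x}$ for $x\le2\varepsilon d$ and $\varepsilon$ small enough.

*The matrix.* The rows of $A$ have at most $2000$ ones on average. By the inequality of arithmetic and geometric means, $A$ maps $\{0,1\}^d$ to at most $2001^{\lceil d/100\rceil}\le2^{d/2}$ vectors. Hence some family of at least $2^{d/2}$ vectors has a common image. By the Sauer–Shelah lemma [17], a family of more than $\sum_{i<m}\binom di$ vectors in $\{0,1\}^d$ shows all $2^m$ patterns on some set $T$ of $m$ coordinates. Our family is large enough, since this sum is at most $2^{0.47d}$.

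Let row $j$ of $H$ be a member of the family that shows the $j$-th unit vector on $T$, minus a member that vanishes on $T$. Then $H$ is the identity on the columns $T$, and $HA^{\top}=0$. The vector $s^0$ that equals $\omega$ on $T$ and zero elsewhere satisfies $Hs^0=\omega$. Adding rows of $A$ preserves this equation, and we use them to correct the coordinates in $E$.

*Approximate correction.* We use a result of Berinde et al. [3]. Suppose that a 0/1 matrix has $D$ ones in each column, and that any set $X$ of at most $2h$ columns has ones in at least $(1-\delta)D|X|$ rows, with $\delta<1/2$. Then a vector in its kernel has at most a fraction $2\delta/(1-2\delta)$ of its $\ell_1$-norm on any $h$ coordinates. For $\delta=1/10$ this gives

$$\|f_E\|_1\le\tfrac13\|f_{\bar E}\|_1\qquad\text{for all }f\in\ker A\ ,$$

where $\bar E$ is the complement of $E$.

Let $b=\sigma-s^0_E$. The map $f_{\bar E}\mapsto-b\cdot f_E$, for $f\in\ker A$, is therefore a well-defined linear functional, of norm at most $(R+B)/3$ with respect to $\ell_1$. By the Hahn–Banach theorem it is given by a vector $b'\in\mathbb R^{\bar E}$ with $\|b'\|_\infty\le(R+B)/3$. The vector $(b,b')$ is orthogonal to $\ker A$, so it is a real combination of the rows of $A$.

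Round the multipliers of this combination to the nearest integers, and add the result to $s^0$. Rounding changes each coordinate by at most $10$. We obtain an integer vector that is within $10$ of $\sigma$ on $E$, and has magnitude at most $B+(R+B)/3+10$ on $\bar E$.

*Exact correction.* We finish by peeling, as in the decoding of erasure codes [12]. For $X\subseteq E$, call a row *private* to a column of $X$ if this is the only column of $X$ with a one in that row. At least $2\cdot18|X|-20|X|=16|X|$ rows are private, so at least $4/5$ of the columns of $X$ have a private row. Let $E_0=E$, and let $E_{i+1}$ consist of the columns of $E_i$ that have no private row with respect to $E_i$. At most $1+\log_5d$ of these sets are nonempty.

We process them from last to first. In round $i$, for each column of $E_i\setminus E_{i+1}$, we add the integer multiple of one private row that gives this coordinate its value in $\sigma$. This addition leaves the other coordinates of $E_i$ unchanged, so after the round all of $E_i$ is correct.

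Suppose that, before a round, $\eta$ bounds both the errors on $E$ and the changes that peeling has made so far on $\bar E$. Each coordinate lies in $20$ rows, so $21\eta$ bounds them after the round. Starting from $\eta=10$, the total change on $\bar E$ is at most $10\cdot21^{1+\log_5d}\le210d^2$. The coordinates in $\bar E$ end with magnitude at most $B+(R+B)/3+220d^2\le R$. ∎

### 3.3 Main construction

Let $m=\Theta(k\log k)$ be the number of auxiliary variables of $G_k$, for $k$ sufficiently large. Put

$$g=\lceil10m/k\rceil\ ,\qquad d=gk\ ,\qquad R=2v_1+330d^2\ ,\qquad q=\lfloor\varepsilon k\rfloor\ ,$$

and take $H$ from Lemma 3. The problem $C_k$ has $k$ *groups* of variables, where group $i$ consists of $z_{i,0},\dots,z_{i,g}$. We use the abbreviations

$$y_i=z_{i,0}\ ,\qquad s_{i,l}=z_{i,l}-z_{i,l-1}\quad(1\le l\le g)\ ,$$

and call the $d$ forms $s_{i,l}$ shares. Integer assignments to $z$ correspond one-to-one to integer values of $(y,s)$, through

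$$z_{i,l}=y_i+s_{i,1}+\dots+s_{i,l}\ . \tag{4}$$

The constraints of $C_k$ are

- those of $G_k$, with the vector of auxiliary variables replaced by $Hs$;
- $-R\le s_{i,l}\le R$, for each share;
- $-(v_1+gR)\le z_{i,l}\le v_1+gR$, for each variable.

The last constraints follow from the others by Lemma 2(a), and only serve to make the problem finite.

There are $n=k(g+1)=\Theta(k\log k)$ variables and $O(n)$ inequalities, with constant terms of magnitude $O(n^2\log n)$. In any constraint of $G_k$, the magnitudes of the coefficients of the auxiliary variables sum to at most $4$. After the substitution, shares have coefficients of magnitude at most $4$, and the variables $z_{i,l}$ at most $8$.

Lemma 2(b), together with Lemma 3 for $B=v_1$, gives us the solutions we need.

**Lemma 4** *Take distinct groups $i_1,\dots,i_h$ with $h\le q$, signs $\theta_1,\dots,\theta_h$, and $w\in\{w^0,\dots,w^{k-1}\}$. Prescribe any integers in $[-R,R]$ for the shares of these groups. Then $C_k$ has a solution with these shares, with $y_{i_j}=\theta_jw_j$ for $j\le h$, and with $y_i=0$ in all other groups.*

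*Proof* Lemma 2(b) provides the values of the auxiliary variables. At most $qg\le\varepsilon d$ shares are prescribed, so Lemma 3 provides the remaining ones. ∎

**Definition 3 (Pattern)** A *pattern* $P$ of length $h\le q$ consists of distinct groups $i_1,\dots,i_h$, signs $\theta_1,\dots,\theta_h$, and an assignment of values $\pm R$ to some shares of these groups. We write $F(P)$ for the set of solutions that agree with this assignment and have $y_{i_j}=\theta_jv_j$ for all $j\le h$.

The next lemma shows that the early decisions of a solver can do no more than extend a pattern.

**Lemma 5** *Let $P$ be a pattern of length $h<q$. The points of $F(P)$ that maximize $\theta z_{i,l}$ form a set $F(P')$. If group $i$ occurs in $P$, then $P'$ has the same groups and signs as $P$. Otherwise $P'$ appends the group $i$ with the sign $\theta$, and the maximum is $v_{h+1}+lR$.*

*Proof* We bound the terms of (4) separately. An assigned share is constant on $F(P)$, and an unassigned share $s$ has $\theta s\le R$. If $i$ occurs in $P$, then $y_i$ is constant. Otherwise $\theta y_i\le v_{h+1}$ by Lemma 2(a). Equality in all these bounds defines the pattern $P'$, and $F(P')$ is nonempty by Lemma 4. ∎

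**Theorem 1 (Large Coefficients)** *For infinitely many $n$ there is a satisfiable finite problem with $n$ variables, $O(n)$ inequalities, coefficients of magnitude at most $8$ and constant terms of magnitude $O(n^2\log n)$, with the following property. Every complete trail contains an implied bound, every reason for which has a coefficient of magnitude $2^{\Omega(n)}$.*

*Proof* The problem $C_k$ is satisfiable by Lemma 4. Consider any complete trail for it.

*Choosing the bound.* Say that a prefix *touches* a group if it contains a decision on a variable of that group. By Lemmas 1 and 5, if a prefix $M$ touches fewer than $q$ groups, then $S(M)=F(P)$ for a pattern $P$ that lists exactly the touched groups. In that case an untouched $y_i$ takes both signs on $S(M)$, by Lemma 5, so $M$ is not complete.

The trail therefore touches at least $q$ groups. Let $M_0$ be the prefix just before the decision that touches the $q$-th. Then $S(M_0)=F(P)$, where $P$ has groups $i_1,\dots,i_{q-1}$ and signs $\theta_1,\dots,\theta_{q-1}$. Call the variables of all other groups *open*.

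By Lemma 5, an open variable $z_{i,l}$ has minimum $-\beta_l$ and maximum $\beta_l$ on $F(P)$, where $\beta_l=v_q+lR$. Hence each bound $\theta z_{i,l}\le b$ on an open variable in $M_0$ has $b\ge\beta_l$. Call such a bound *exact* if $b=\beta_l$. By Lemma 1, the decision after $M_0$ is made at an exact bound, so $M_0$ contains one.

Let $\theta_qz\le\beta$ be the *first* exact bound in $M_0$, let $i_q$ be the group of $z$, and let $M_1$ be the prefix before this bound. The bound is implied, since $M_0$ has no decisions on open variables. Let

$$J\equiv\lambda_0+\sum_u\lambda_uu\le0$$

be any reason for it. Put $\alpha=\theta_q\lambda_z>0$, let $\Lambda$ be the sum of $|\lambda_u|$ over the variables $u\ne z$ of group $i_q$, and put $\eta=\alpha-1-\Lambda$.

For $u\ne z$ with $\lambda_u\ne0$, let $b_u$ be the value of $u$ that minimizes $\lambda_uu$ within the bounds of $M_1$. These values are finite by (1). Again by (1), every assignment $\xi$ with $\theta_q\xi(z)=\beta$ satisfies

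$$J(\xi)\ge1-\alpha+\sum_{u\ne z,\ \lambda_u\ne0}\lambda_u\bigl(\xi(u)-b_u\bigr)\ . \tag{5}$$

*Testing the reason.* Let $P'$ be the pattern that Lemma 5 gives for maximizing $\theta_qz$ over $F(P)$. Prescribe the shares of the groups $i_1,\dots,i_q$ according to $P'$, using $0$ for the unassigned ones. For $0\le j<q$, let $\xi^j$ be the solution that Lemma 4 gives for these shares, the signs $\theta_1,\dots,\theta_q$ and the vector $w^j$. Then $\xi^0\in F(P')\subseteq S(M_0)$.

Let $\hat\xi^j$ be the assignment that agrees with $\xi^0$ on the groups $i_1,\dots,i_q$, and with $\xi^j$ elsewhere. It need not be a solution, but (5) applies to it. We estimate the terms of the sum.

- In the groups $i_1,\dots,i_{q-1}$ they are nonnegative, because $\xi^0$ satisfies the bounds of $M_1$.
- In group $i_q$ the term of $u$ is at least $|\lambda_u|$, because $\xi^0\in F(P)$ and no bound of $M_1$ is exact.
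- In any other group $i$ we have $y_i=0$, and so $|z_{i,l}|\le lR\le\beta_l$. These values respect the bounds of $M_1$, and the terms are nonnegative.

Thus $J(\hat\xi^j)\ge-\eta$. Since $\hat\xi^0=\xi^0$ is a solution and $J$ is valid, it follows that $\eta\ge0$.

*Growth.* Let $\mu_j$ be $\theta_j$ times the sum of the coefficients of $J$ in group $i_j$. For $1\le j<q$, by (4), we obtain $\xi^j$ from $\hat\xi^j$ by adding $-\theta_j$ to every variable of group $i_j$ and $k\theta_{j+1}$ to every variable of group $i_{j+1}$. Since $\xi^j$ is a solution,

$$0\ge J(\xi^j)=J(\hat\xi^j)-\mu_j+k\mu_{j+1}\ge-\eta-\mu_j+k\mu_{j+1}\ .$$

We also have $\mu_q\ge\alpha-\Lambda=\eta+1$. By downward induction, for all $j<q$,

$$\mu_j\ge k\mu_{j+1}-\eta\ge(k-1)\mu_{j+1}\ge\eta+1\ .$$

Hence $\mu_1\ge(k-1)^{q-1}$, and some variable of group $i_1$ has a coefficient of magnitude at least

$$\frac{(k-1)^{q-1}}{g+1}=2^{\Omega(k\log k)}=2^{\Omega(n)}\ .\qquad∎$$

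All numbers in $C_k$ have $O(\log n)$ bits, yet a solver that decides at bounds, and keeps to the input variables, cannot solve $C_k$ with reasons whose coefficients have $o(n)$ bits, however long it runs. The result is asymptotic. The constant in the exponent is small, and the matrix $H$ is only shown to exist.

### 3.4 Optimality

We now show that little is left to gain in this model. The upper bound is an application of the familiar lexicographic inequalities (see, for example, [5]).

**Theorem 2 (Optimality)** *Consider finite problems with $n$ variables and at most $N+1$ values in each domain.*

- *(a) If all bounds of a trail lie within the domains, then each implied bound has a tight reason with coefficients of magnitude at most $(N+1)^{n-1}$. Every satisfiable problem has a complete trail of this kind.*
- *(b) For infinitely many $n$ there is a satisfiable problem with $N=O(n^2)$, coefficients of magnitude $O(n)$ and $2^{O(n)}$ inequalities, in which every complete trail has an implied bound whose reasons all have a coefficient of magnitude $N^{\Omega(n)}$.*

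*Proof* (a) Let $\theta x\le b$ be an implied bound, and let $\theta_jx_j\ge b_j$, for $1\le j\le h$, be the decisions before it. A decision fixes its variable, so $x,x_1,\dots,x_h$ are distinct. Put $\delta_j=b_j-\theta_jx_j$, and consider

$$\theta x\le b+N\sum_{j=1}^h(N+1)^{h-j}\delta_j\ . \tag{6}$$

A solution with all $\delta_j=0$ satisfies the decisions, and hence $\theta x\le b$ by Lemma 1. For any other solution, the first nonzero $\delta_j$ is positive, again by Lemma 1. Since all $|\delta_j|\le N$, the sum in (6) is then at least $1$, while $\theta x-b\le N$. So (6) is valid. The trail fixes every $\delta_j$ to $0$, so (6) is a tight reason, and its coefficients are as claimed because $h\le n-1$.

A complete trail within the domains is produced by CutSat itself, if it first propagates the domain bounds [10, Theorem 3].

(b) In $G_k$, keep only the $2k$ auxiliary variables $r_j$ and $t_j$. Impose (2) directly, and impose (3) for every set of indices, with one inequality for each choice of signs. This takes $2^{O(k)}$ inequalities. The proof of Lemma 2(a) used only (2) and (3), and Lemma 2(b) holds with $r=w$, since $w$ is positive and non-increasing.

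The construction of Section 3.3 now has $g=20$, $n=21k$, $N=O(k^2)$, and coefficients of magnitude $O(k)$. The proof of Theorem 1 applies unchanged and gives a coefficient of magnitude at least $(k-1)^{q-1}/21=N^{\Omega(n)}$. ∎

## 4 The Length of Runs

If every domain has at most two values, a satisfiable problem has a CutSat run of at most $3n+1$ transitions. The run propagates the domain bounds, decides the variables according to a solution, and applies Sat. With a third value, the solver may have to *prove* a new bound before it can make its first correct decision. We exploit this with a symmetric system, in the style of the hardness proof for the shortest vector problem in the maximum norm [18].

Let $F$ be a CNF formula with $\nu$ variables, none of which occurs twice in a clause. Take two copies of $F$ on disjoint variables, and a new variable $e$. Add the literal $e$ to each clause of the first copy and $\neg e$ to each clause of the second. The resulting formula $F^+$ is satisfiable exactly when $F$ is.

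The problem $D_F$ has a variable $t$, and two variables $x^+,x^-$ for each variable $x$ of $F^+$. All $n=4\nu+3$ variables have the domain $\{-1,0,1\}$. Write $[x]=x^+-x^-$ and $[\neg x]=x^--x^+$. For each variable $x$ and each clause $\ell_1\vee\dots\vee\ell_w$ of $F^+$, the constraints are

$$x^++x^-=t\ ,\qquad-1\le[x]\le1\ ,\qquad1-w\le[\ell_1]+\dots+[\ell_w]-t\le w-1\ .$$

As usual, the *inequalities of $F$* are the bounds $0\le x\le1$ and, for each clause, the inequality saying that its literals sum to at least $1$, with $\neg x$ read as $1-x$.

**Lemma 6** *If $F$ is unsatisfiable, the origin is the only solution of $D_F$. For any $F$, any variable $u$ of $D_F$ and any sign $\theta$, there is a substitution of integer affine forms in the variables of $F$ that maps $\theta u$ to $1$, and maps each constraint of $D_F$ to a linear consequence of the inequalities of $F$.*

*Proof* If $t=0$, then $[x]=2x^+$, so all variables vanish, and the origin does satisfy the constraints. If $t=1$, each pair $(x^+,x^-)$ is $(1,0)$ or $(0,1)$, and the lower bound for a clause says that one of its literals is true. This is impossible for unsatisfiable $F$. The case $t=-1$ follows, since $D_F$ is invariant under negating all variables.

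By the same symmetry we may assume $\theta=1$ in the second claim. Substitute $t\mapsto1$, $x^+\mapsto x$ and $x^-\mapsto1-x$. Every constraint becomes a linear consequence of the inequalities of $F^+$. Setting $e$ to a constant satisfies the clauses of one copy and turns the other into $F$. The variables of the satisfied copy can then be set to any Boolean constants. Since we may choose either value of $e$, we can arrange that $u$ is mapped to $1$. ∎

We use the following theorem of Pudlák [16]. For infinitely many $\nu$ there is an unsatisfiable CNF formula, with $\nu$ variables and $\nu^{O(1)}$ clauses, such that every cutting-planes refutation of its inequalities has $2^{\nu^{\Omega(1)}}$ lines, regardless of the size of the coefficients.

**Theorem 3 (Long Runs)** *For infinitely many $n$ there is a problem with $n$ variables ranging over $\{-1,0,1\}$, and $n^{O(1)}$ inequalities with coefficients in $\{-1,0,1\}$, that is satisfied by the origin, and on which every CutSat run reaching $\mathsf{sat}$ has $2^{n^{\Omega(1)}}$ transitions. This remains true if restarts and arbitrary cutting-planes inferences are allowed as additional transitions.*

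*Proof* Take $D_F$ for one of Pudlák's formulas, and consider a run that reaches $\mathsf{sat}$ in $L$ transitions. A call of the tightening procedure performs at most one linear combination for each element of the trail, followed by one rounding. Conflict resolution performs at most one linear combination per transition. All inequalities of the run thus occur in a cutting-planes derivation from $D_F$ with $O(L^2)$ inferences.

The final trail fixes every variable to $0$, so each of its bounds has the form $\theta u\le b$ with $b\ge0$. Consider the first one with $b=0$. It is not a decision, since that would require an earlier bound $-\theta u\le0$. The run therefore holds a reason $\alpha\theta u+p\le0$ for it.

All earlier bounds have $b\ge1$, and so they follow from the domain bounds. By (1), adding suitable multiples of the domain bounds to the reason gives $\alpha\theta u\le\alpha-1$ or better. One rounding then gives $\theta u\le0$.

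Now apply the substitution of Lemma 6 to the whole derivation. It preserves linear combinations. It also preserves rounding, because a common divisor of the coefficients remains one, and the constant term changes by a multiple of it. The last line becomes $1\le0$. We obtain a refutation of the inequalities of $F$ with $O(L^2)+\nu^{O(1)}$ lines, and therefore $L\ge2^{\nu^{\Omega(1)}}$. ∎

## 5 Conclusion

A solver that decides only at bounds cannot find a solution without certifying that each of its decisions was optimal. We have shown that, on suitable satisfiable problems, this forces coefficients of magnitude $2^{\Omega(n)}$, no matter how valid inequalities are obtained. With inequalities obtained by cutting planes, it forces runs of length $2^{n^{\Omega(1)}}$ as soon as the variables have three values. Better heuristics cannot remove either cost. Avoiding the large coefficients requires decisions in the interior of a domain, explanations other than single linear inequalities, or new variables.

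Two questions remain open. The first is whether the bound $N^{\Omega(n)}$ of Theorem 2(b) can be reached with polynomially many inequalities. Our construction loses a logarithmic factor in the exponent to the sorting network. The second is whether CutSat needs large coefficients under every strategy on some unsatisfiable finite problem. There every inequality is valid, so a proof would have to examine how the inequalities are derived.
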